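# Optimal Enhanced $\mathcal H$-Consistency Bounds for Logistic Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

Mao, Mohri and Zhong (2025) bound the pairwise logistic ranking error of a predictor by its logistic regression error, in analogy with the link between AdaBoost and RankBoost. Their bound involves a multiplicative factor and the minimizability gap of the logistic loss. How far can these be improved? We give a sharp answer for both. With class probabilities $p_+$ and $p_-$, the optimal factor is $2\max\{p_+,p_-\}$ for every atomless distribution. For hypothesis sets such as linear predictors, the logistic gap can be replaced by a function of the ranking gap $M$ alone. Class-balanced logistic regression then ranks within
$$(1+o(1))\sqrt{p_+p_-\,M\log(1/M)}$$
of the best predictor in the class, as $M\to0$. No continuous pointwise loss, convex or not, has a better rate or a smaller constant, even for linear predictors in the plane. For AdaBoost and RankBoost, the corresponding quantity is zero.

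## 1 Introduction

Rankers are often trained with a classification loss, which sees one example at a time. For boosting this costs nothing: on any hypothesis set closed under adding constants, a minimizer of the AdaBoost loss also minimizes the RankBoost loss (Rudin and Schapire, 2009; Ertekin and Rudin, 2011).

Mao, Mohri and Zhong (2025, Section 6.3) proposed a counterpart for logistic regression, as an application of their enhanced $\mathcal H$-consistency bounds. Write $\mathrm{Est}$ for an estimation error, $\mathcal M$ for a minimizability gap, $\mathsf L$ for the pairwise logistic loss and $\eta$ for the conditional probability of the positive label. Their bound is
$$\mathrm{Est}_{\mathsf L}(h)+\mathcal M_{\mathsf L}(\mathcal H)\le 2\,\mathbb E[\max\{\eta,1-\eta\}]\,\big(\mathrm{Est}_{\log}(h)+\mathcal M_{\log}(\mathcal H)\big).\tag{1}$$
Even at the exact logistic regression solution, the right-hand side retains $\mathcal M_{\log}(\mathcal H)$, which measures how well $\mathcal H$ models probabilities. Suppose we only know that $\mathcal H$ contains a nearly optimal ranker. How well must logistic regression rank, and could another pointwise loss do better?

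We answer both questions, with exact leading constants. In Section 3, we show that the Bayes accuracy in (1) can be replaced by the probability of the majority class, and by nothing smaller. In Section 4, we prove a converse: every good ranker becomes a good probability estimator after an affine rescaling. This removes $\mathcal M_{\log}(\mathcal H)$ from the bound.

Section 5 contains our main results, the matching lower bounds. A four-point distribution in the plane shows that our analysis of logistic regression is tight. We then extend the lower bound to every pointwise loss. Related work is reviewed in Appendix A, and all proofs are in Appendices B–D.

## 2 Preliminaries

Let $\mathcal D$ be a distribution on $\mathcal X\times\{-1,+1\}$ with marginal $\mu$. Put $\eta(x)=\mathbb P(Y=+1\mid X=x)$, $p_\pm=\mathbb P(Y=\pm1)\in(0,1)$ and $p_{\max}=\max\{p_+,p_-\}$. We write $\Phi(t)=\log(1+e^{-t})$, $\sigma(t)=1/(1+e^{-t})$ and $[t]_+=\max\{t,0\}$. Predictors are measurable functions $h\colon\mathcal X\to\mathbb R$. For a function of $x$, a prime denotes its value at an independent copy $x'$.

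**Pointwise losses.** A *pointwise loss* has the form $\ell(h,x,y)=\varphi_y(yh(x))$, where $\varphi_+,\varphi_-\colon\mathbb R\to[0,\infty)$ are lower semicontinuous. They need not be convex, monotone or equal, and they may depend on $p_\pm$. The conditional error is $\eta\varphi_+(h)+(1-\eta)\varphi_-(-h)$. The logistic loss (subscript $\log$) has $\varphi_\pm=\Phi$. The balanced logistic loss (subscript $\mathrm{bal}$) has $\varphi_\pm=\Phi/(2p_\pm)$.

**Bipartite ranking.** The pairwise logistic loss $\mathsf L$, used in RankNet (Burges et al., 2005), has conditional error
$$\eta(1-\eta')\,\Phi(h-h')+\eta'(1-\eta)\,\Phi(h'-h).$$

**Errors and gaps.** For either kind of loss, $\mathcal E(h)$ is the expected conditional error, $\mathcal E^*(\mathcal H)=\inf_{h\in\mathcal H}\mathcal E(h)$, and $\mathrm{Est}(h)=\mathcal E(h)-\mathcal E^*(\mathcal H)$. The minimizability gap $\mathcal M(\mathcal H)$ is $\mathcal E^*(\mathcal H)$ minus the expected infimum over $\mathcal H$ of the conditional error. The *conditional regret* $\Delta$ is the conditional error minus its infimum over all real scores, and the *regret* is $\mathcal R(h)=\mathbb E[\Delta]$.

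**Hypothesis sets.** A set $\mathcal H$ is *complete* if $\{h(x):h\in\mathcal H\}=\mathbb R$ for all $x$. We call it *admissible* if it separates points and contains $ah+b$ for all $h\in\mathcal H$ and $a,b\in\mathbb R$. Linear predictors with an intercept are admissible, as are linear combinations of decision stumps. For admissible $\mathcal H$, the conditional infima over $\mathcal H$ equal those over all scores. Hence
$$\mathcal M(\mathcal H)=\inf_{h\in\mathcal H}\mathcal R(h),\qquad \mathrm{Est}(h)+\mathcal M(\mathcal H)=\mathcal R(h).\tag{2}$$

## 3 The optimal factor

**Theorem 1.** *For every distribution and every predictor $h$,*
$$\mathcal R_{\mathsf L}(h)\le 2p_{\max}\,\mathcal R_{\log}(h).$$
*In particular, (1) holds with the factor $2p_{\max}$ for every complete $\mathcal H$. If $\mu$ is atomless, then for every $\epsilon>0$,*
$$\sup\{\mathcal R_{\mathsf L}(h):\mathcal R_{\log}(h)\le\epsilon\}=2p_{\max}\,\epsilon .$$

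By Jensen's inequality, $p_{\max}$ is at most the Bayes accuracy. For balanced classes with deterministic labels, the factor drops from $2$ to $1$. The second statement holds for each atomless distribution separately, so no noise condition can improve the factor or the linear rate.

**Remark.** Mao et al. derive (1) from the conditional inequality
$$\Delta_{\mathsf L}\le\max\{\eta',1-\eta'\}\,\Delta_{\log}+\max\{\eta,1-\eta\}\,\Delta_{\log}' .$$
This inequality does not hold in general. At $\eta=\eta'=\frac12$ and $h=-h'=s\ne0$, its left side is $\frac12\log\cosh s$. Its right side is $\log\cosh(s/2)$, which is smaller. Theorem 1 shows that (1) is nevertheless true. Our proof, in Appendix B, uses a term whose sign is controlled only after averaging over pairs.

## 4 Bounds in terms of the ranking gap

### 4.1 Tools

The logistic conditional regret at score $s$ equals $k_+(\eta,s)+k_-(\eta,s)$, where
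$$k_+(\eta,s)=\int_{-\infty}^s[\sigma(w)-\eta]_+\,dw,\qquad k_-(\eta,s)=\int_s^{\infty}[\eta-\sigma(w)]_+\,dw .$$
These terms account for overestimating and underestimating $\eta$. For a predictor $h$ and a threshold $t$, define
$$\rho_\pm(t)=\mathbb E\,k_\pm(\eta,h-t),\qquad g_\pm(t)=\mathbb E\big[\pm(\sigma(h-t)-\eta)\big]_+ .$$
Thus $\mathcal R_{\log}(h-t)=\rho_+(t)+\rho_-(t)$. Our first tool says that a good ranker cannot err much in both directions at the same threshold.

**Lemma 2.** *For all $t\in\mathbb R$, we have $2g_-(t)\rho_+(t)\le\mathcal R_{\mathsf L}(h)$ and $2g_+(t)\rho_-(t)\le\mathcal R_{\mathsf L}(h)$.*

The second controls the effect of shrinking the scores.

**Lemma 3.** *Let $t\in\mathbb R$, $r\ge0$, $\lambda>0$ and $a=\lambda/(\lambda+r)$. Then*
$$\mathcal R_{\log}(a(h-t))\le a\,\mathcal R_{\log}(h-t)+2g_+(t-r)+2g_-(t+r)+4e^{-\lambda}.$$

### 4.2 A converse bound

Define the continuous increasing function
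$$\Psi(\epsilon)=\tfrac12\sqrt{\epsilon\log(1+1/\epsilon)}+8\sqrt\epsilon,\qquad\Psi(0)=0 .$$

**Theorem 4.** *For every distribution, every $\epsilon>0$ and every $h$ with $\mathcal R_{\mathsf L}(h)\le\epsilon$, there are $a\in[0,1]$ and $b\in\mathbb R$ such that $\mathcal R_{\log}(ah+b)\le\Psi(\epsilon)$.*

The proof is in Appendix C. If no threshold gives a small logistic regret, Lemma 2 forces $g_+$ and $g_-$ to be small on a long interval. Lemma 3 then allows a shrinkage that compensates for the length of that interval. Together, Theorems 1 and 4 eliminate the logistic gap.

**Corollary 5.** *Let $\mathcal H$ be admissible and $M=\mathcal M_{\mathsf L}(\mathcal H)$. Then $M/(2p_{\max})\le\mathcal M_{\log}(\mathcal H)\le\Psi(M)$. Moreover, for all $h\in\mathcal H$,*
$$\mathrm{Est}_{\mathsf L}(h)+M\le 2p_{\max}\big(\mathrm{Est}_{\log}(h)+\Psi(M)\big),$$
$$\mathrm{Est}_{\mathsf L}(h)+M\le 4p_+p_-\Big(\mathrm{Est}_{\mathrm{bal}}(h)+\Psi\big(\tfrac{M}{4p_+p_-}\big)\Big).$$

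These bounds need no distributional assumption and do not depend on the complexity of $\mathcal H$.

## 5 Lower bounds

Fix $p_\pm$, and let $\mathcal H_{\rm lin}=\{x\mapsto w\cdot x+b\}$ on $\mathbb R^2$. Define the *residual* of a pointwise loss $\ell$ by
$$\Pi_\ell(\epsilon)=\inf_{\zeta>0}\ \sup\big\{\mathrm{Est}_{\mathsf L}(h):\ \mathcal M_{\mathsf L}(\mathcal H_{\rm lin})\le\epsilon,\ \mathrm{Est}_\ell(h)\le\zeta\big\}.$$
The supremum is over $h\in\mathcal H_{\rm lin}$ and finitely supported distributions with class probabilities $p_\pm$. The residual is the ranking estimation error that can remain however accurately $\ell$ is minimized. In particular, consider any bound
$$\mathrm{Est}_{\mathsf L}(h)\le\Gamma(\mathrm{Est}_\ell(h))+G(\mathcal M_{\mathsf L}(\mathcal H_{\rm lin}))$$
with $\Gamma$ and $G$ non-decreasing and $\Gamma(0^+)=0$. If it holds for all these distributions, then $G\ge\Pi_\ell$.

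### 5.1 Logistic losses

We state the construction for a family of losses, since it will be used again in Section 5.2.

**Proposition 6.** *Let $\varphi_\pm$ be non-increasing, and assume that*

1. *$\varphi_\pm(t)=O(te^{-t})$ as $t\to\infty$;*
2. *$c_\pm:=\liminf_{t\to\infty}\varphi_\pm(-t)/t$ lie in $(0,\infty)$;*
3. *$\inf_{\lambda\in\Lambda}e^{\lambda}\varphi_+(\lambda)>0$ for an unbounded set $\Lambda\subset(0,\infty)$.*

*Fix $\theta\in(0,1)$ and put $\epsilon_\lambda=2e^{-2\lambda}/((1-\theta)^2c_+c_-\lambda^3)$. Then, as $\lambda\to\infty$ in $\Lambda$,*
$$\Pi_\ell(\epsilon_\lambda)\ge(1-\theta-o(1))\;p_-\sqrt{c_-/c_+}\;\sqrt{\epsilon_\lambda\log(1/\epsilon_\lambda)} .$$

The distribution has one heavy and one light point in each class. A good ranker inverts only the two light points, at a cost proportional to the product of their masses. The pointwise loss prefers to put the light positive point far below the heavy negative point, at a cost linear in the light mass.

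**Theorem 7.** *As $\epsilon\to0$,*
$$\Pi_{\log}(\epsilon)=(1+o(1))\,p_{\max}\sqrt{\epsilon\log(1/\epsilon)},\qquad \Pi_{\mathrm{bal}}(\epsilon)=(1+o(1))\sqrt{p_+p_-\,\epsilon\log(1/\epsilon)} .$$

Thus both additive terms in Corollary 5 are asymptotically exact, and the constant $\frac12$ in Theorem 4 is optimal. The labels in the construction are deterministic, so the best linear ranker has total ranking error at most $\epsilon$. The ranking error of logistic regression is therefore not within any constant factor of the best.

### 5.2 Arbitrary pointwise losses

A pointwise loss with any vanishing guarantee must resemble the logistic loss.

**Lemma 8.** *Suppose $\Pi_\ell(\epsilon)\to0$ as $\epsilon\to0$. After translating the scores and subtracting constants from $\varphi_\pm$, the loss satisfies the assumptions of Proposition 6. It also satisfies them with the two labels exchanged.*

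These normalizations leave $\Pi_\ell$ unchanged, and we obtain the general lower bound.

**Theorem 9.** *Every pointwise loss $\ell$ satisfies*
$$\limsup_{\epsilon\to0}\frac{\Pi_\ell(\epsilon)}{\sqrt{\epsilon\log(1/\epsilon)}}\ \ge\ \sqrt{p_+p_-}\,.$$
*Equality holds for the balanced logistic loss.*

The proofs are in Appendix D.

## 6 Discussion

**Comparison with the exponential loss.** The pairwise exponential error of $h$ is
$$2\,\mathbb E[\eta e^{-h}]\;\mathbb E[(1-\eta)e^{h}]=\tfrac12\inf_b\mathcal E_{\exp}(h+b)^2 .$$
On a class with intercepts, the ranking estimation error is therefore at most $\mathcal E_{\exp}(h)\,\mathrm{Est}_{\exp}(h)$, with no gap. So the analogy between AdaBoost and logistic regression holds for regrets and fails for estimation errors. By Theorem 9, no pointwise loss is to RankNet what AdaBoost is to RankBoost.

**Role of class weights.** Balancing the classes divides the leading term of the residual by $\sqrt{p_{\max}/(1-p_{\max})}$, which is large for imbalanced data. No other change to the loss gains more.

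**Role of rescaling.** Theorem 4 fails if only the intercept is fitted. Take deterministic labels and $T=1/\delta$. Give score $-T$ to positive mass $\delta$ and score $2T$ to the other positives. Give score $T$ to negative mass $\delta$ and score $-2T$ to the other negatives. Then $\mathcal R_{\mathsf L}(h)=O(\delta)$, while $\mathcal R_{\log}(h+b)\ge2$ for all $b$.

**Scope.** As in (1), the target is the population pairwise logistic loss of the learned scores themselves. For general losses, Theorem 9 gives the lower bound along a sequence $\epsilon\to0$. This suffices to exclude any bound with a smaller constant.

## 7 Conclusion

We determined the optimal factor and the optimal additive term in $\mathcal H$-consistency bounds for logistic ranking. Under misspecification, pointwise training can turn a ranking gap $M$ into an estimation error of order $\sqrt{M\log(1/M)}$. Balanced logistic regression has the smallest possible leading constant.

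## Appendix A. Related work

$\mathcal H$-consistency bounds and minimizability gaps are due to Awasthi et al. (2022). The closest works to ours are Mao et al. (2025) and Gao and Zhou (2015). The latter compare pointwise and pairwise exponential regrets in both directions, including a square-root converse after fitting an intercept. Theorem 4 is a logistic counterpart, in which both the rescaling and the logarithm are necessary.

Kotłowski et al. (2011) and Agarwal (2014) bound the misranking regret by pointwise regrets, and the former use balanced losses for this purpose. Narasimhan and Agarwal (2013) turn rankers into probability estimators by isotonic regression, while the affine rescaling we use is that of Platt (1999). Ji et al. (2022) prove a square-root lower bound for the zero-one error of logistic regression under conditions on the marginal. Lee et al. (2026) compare pointwise and pairwise squared losses on grouped data. To our knowledge, no earlier work gives a vanishing bound on the logistic gap in terms of the ranking gap, or a lower bound on the residual.

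Several ingredients of our proofs are classical. Appendix B treats a score as a model for the class-conditional densities, as in case-control analysis (Prentice and Pyke, 1979). It reweights an entropy as in Holley and Stroock (1987). Inequality (7) is the usual relation between the two parts of a proper loss (Schervish, 1989; Reid and Williamson, 2010). Long and Servedio (2010) used small planar examples against whole families of losses, in the setting of label noise.

## Appendix B. Proof of the optimal factor (Theorem 1)

**Upper bound.** Assume $\mathcal R_{\log}(h)<\infty$ and put $q=\sigma(h)$. For $a\ge0$ and $b>0$, let $d(a,b)=a\log(a/b)-a+b$. This function is non-negative and homogeneous of degree one, and
$$\Delta_{\log}=d(\eta,q)+d(1-\eta,1-q).$$
Differentiating in $c$ gives
$$\inf_{c>0}\sum_{i=1}^2d(a_i,cb_i)=\sum_{i=1}^2a_i\log\frac{a_i/(a_1+a_2)}{b_i/(b_1+b_2)}.\tag{3}$$
If $a_1+a_2>0$, the infimum is attained at $c=(a_1+a_2)/(b_1+b_2)$. Otherwise both sides are zero. Take
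$$a_1=\eta(1-\eta'),\quad a_2=\eta'(1-\eta),\quad b_1=q(1-q'),\quad b_2=q'(1-q).$$
Then $b_1/(b_1+b_2)=\sigma(h-h')$, so the right side of (3) is $\Delta_{\mathsf L}$.

Let $f_+=\eta/p_+$ and $f_-=(1-\eta)/p_-$, so that $\mathbb Ef_\pm=1$. Define $\hat f_+=cq/p_+$ and $\hat f_-=c(1-q)/p_-$, with $c=c(x)>0$ chosen so that $\hat f_++\hat f_-=f_++f_-$. By (3), this $c$ minimizes $\sum_\pm d(f_\pm,\hat f_\pm)$. Comparison with $c=1$ gives
$$\sum_\pm f_\pm\log\frac{f_\pm}{\hat f_\pm}=\sum_\pm d(f_\pm,\hat f_\pm)\le\frac{d(\eta,q)}{p_+}+\frac{d(1-\eta,1-q)}{p_-}\le\frac{\Delta_{\log}}{\min\{p_+,p_-\}}.\tag{4}$$
Each term on the left is at least $f_\pm-\hat f_\pm$, which is bounded. Hence both terms are integrable.

Now bound $\Delta_{\mathsf L}$ by using the value $c(x)c(x')$ in (3):
$$\Delta_{\mathsf L}\le p_+p_-\big(d(f_+f_-',\hat f_+\hat f_-')+d(f_+'f_-,\hat f_+'\hat f_-)\big).$$
Taking expectations and using independence,
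$$\mathcal R_{\mathsf L}(h)\le2p_+p_-\Big(\mathbb E\sum_\pm f_\pm\log\frac{f_\pm}{\hat f_\pm}\;-\;1\;+\;\mathbb E\hat f_+\,\mathbb E\hat f_-\Big).$$
Since $\mathbb E\hat f_++\mathbb E\hat f_-=2$, the last product is at most $1$. The upper bound now follows from (4).

For complete $\mathcal H$, we have $\mathrm{Est}_{\log}+\mathcal M_{\log}=\mathcal R_{\log}$. The inequality $\mathrm{Est}_{\mathsf L}+\mathcal M_{\mathsf L}\le\mathcal R_{\mathsf L}$ holds for any $\mathcal H$. This gives (1) with the factor $2p_{\max}$.

**Lower bound.** By symmetry, assume $p_-=p_{\max}$. Fix $0<\epsilon_0<\epsilon$. Truncating $\log(\eta/(1-\eta))$ at a high level gives a bounded $h_0$ with $\mathcal R_{\log}(h_0)<\epsilon-\epsilon_0$.

Since $\mu$ is atomless, there are sets $S_n$ with $\mu(S_n)\to0$ and $\delta_n:=\mathbb P(X\in S_n,Y=+1)>0$. Let $h_n=-\epsilon_0/\delta_n$ on $S_n$ and $h_n=h_0$ elsewhere. Then $\mathcal R_{\log}(h_n)\to\mathcal R_{\log}(h_0)+\epsilon_0<\epsilon$.

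Pairs with both points outside $S_n$ contribute $\mathcal E_{\mathsf L}(h_0)-o(1)$ to $\mathcal E_{\mathsf L}(h_n)$. Pairs with a positive point in $S_n$ and a negative point outside contribute at least
$$2\delta_n\,(p_--\mu(S_n))\,(\epsilon_0/\delta_n-\|h_0\|_\infty)\longrightarrow2p_-\epsilon_0 .$$
So $\liminf_n\mathcal R_{\mathsf L}(h_n)\ge2p_-\epsilon_0$. Let $\epsilon_0\uparrow\epsilon$. ∎

## Appendix C. Proofs of the bounds in terms of the ranking gap

The map $(h,y)\mapsto(-h,-y)$ preserves both regrets and exchanges the roles of $+$ and $-$. This is the symmetry used below.

### C.1 Proof of Lemma 2

Since $\mathcal R_{\mathsf L}$ is invariant under shifts, take $t=0$. Let $S_+=\{\sigma(h)>\eta\}$ and $S_-=\{\sigma(h)<\eta\}$. Fix $x\in S_+$ and $x'\in S_-$. Let $F(w)$ be the pairwise conditional error when the score of $x$ is replaced by $w$. With $q=\sigma(w)$ and $q'=\sigma(h')$,
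$$\frac{dF}{dw}=\frac{q(1-\eta)\cdot\eta'(1-q')-\eta(1-q)\cdot q'(1-\eta')}{q(1-q')+q'(1-q)} .$$
The denominator lies in $(0,1]$. Also,
$$q(1-\eta)=\eta(1-q)+(q-\eta),\qquad\eta'(1-q')=q'(1-\eta')+(\eta'-q').$$
So $dF/dw\ge(q-\eta)(\eta'-q')$ whenever $q>\eta$. Integrating over $\{w\le h(x):\sigma(w)>\eta\}$ gives
$$\Delta_{\mathsf L}=F(h(x))-\inf F\ge k_+(\eta,h)\,(\eta'-q').$$
The right side integrates over $S_+\times S_-$ to $\rho_+(0)g_-(0)$. The disjoint set $S_-\times S_+$ contributes the same amount. This proves the first inequality, and the second follows by symmetry. ∎

### C.2 Proof of Lemma 3

Every $s\in\mathbb R$ satisfies $as\le\max\{s+r,-\lambda\}$. Indeed, if $s\le-(\lambda+r)$ then $as\le-\lambda$, and otherwise $s+r-as=(1-a)s+r\ge0$.

Split the integral defining $k_+(\eta,as)$ at $w=0$. The part over $w>0$ is at most $a\,k_+(\eta,s)$, because the integrand is non-negative and non-decreasing. For $w\le0$, we have $\sigma(w)-\eta\le\sigma(w)\le2\,d\sigma/dw$. So the part over $w\le0$ is at most $2[\sigma(as)-\eta]_+$. Therefore
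$$k_+(\eta,as)\le a\,k_+(\eta,s)+2[\sigma(s+r)-\eta]_++2e^{-\lambda}.$$
Put $s=h-t$, take expectations, and add the symmetric inequality for $k_-$. ∎

### C.3 Proof of Theorem 4

If $\epsilon\ge1$, take $a=b=0$. Otherwise, assume by symmetry that $p_+\ge\frac12$, and set
$$\kappa=\tfrac12\sqrt\epsilon,\qquad\lambda=\tfrac12\log(1+1/\epsilon),\qquad V=\sqrt{\epsilon\lambda/2}.$$
Then $\Psi(\epsilon)=V+8\sqrt\epsilon$ and $e^{-\lambda}\le\sqrt\epsilon$.

The functions $g_\pm$ are continuous and monotone: $g_+$ decreases from $p_-$ to $0$, and $g_-$ increases from $0$ to $p_+$. By Lemma 2, each of $\rho_\pm$ is finite somewhere. Since $k_\pm$ are $1$-Lipschitz in the score, both are finite everywhere. For $t<u$, Fubini's theorem gives
$$\rho_+(t)-\rho_+(u)=\int_t^ug_+,\qquad\rho_-(u)-\rho_-(t)=\int_t^ug_- .\tag{5}$$
By dominated convergence, $\rho_-(-\infty)=0$.

**Choice of the threshold.** Pick $t_1$ with $g_-(t_1)=\kappa$. Lemma 2 gives $\rho_+(t_1)\le\sqrt\epsilon$. If $\rho_-(t_1)\le V+\sqrt\epsilon$, then $h-t_1$ satisfies the claim. Assume therefore that $\rho_-(t_1)>V+\sqrt\epsilon$. By Lemma 2, $g_+(t_1)<\kappa$.

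Let $t_0=\inf\{t:g_+(t)\le\kappa\}\in[-\infty,t_1)$. Either $t_0=-\infty$ or $g_+(t_0)=\kappa$, and in both cases $\rho_-(t_0)\le\sqrt\epsilon$. Hence some $t\in(t_0,t_1)$ has $\rho_-(t)=V+\sqrt\epsilon$.

**Regret at this threshold.** Put $S=\rho_+(t)-\rho_+(t_1)$ and $r=\min\{t_1-t,\,t-t_0\}$. By (5) and Lemma 2,
$$SV\le(t_1-t)\,g_+(t)\,\rho_-(t)\le(t_1-t)\,\epsilon/2 .$$
If $t_0$ is finite, then $V\le\rho_-(t)-\rho_-(t_0)\le(t-t_0)g_-(t)$, so also
$$SV\le(t-t_0)\,g_-(t)\,\rho_+(t)\le(t-t_0)\,\epsilon/2 .$$
Thus $S\le r\epsilon/(2V)=rV/\lambda$, and
$$\mathcal R_{\log}(h-t)=\rho_-(t)+S+\rho_+(t_1)\le V(1+r/\lambda)+2\sqrt\epsilon .$$

**Shrinkage.** By the choice of $r$, both $g_+(t-r)$ and $g_-(t+r)$ are at most $\kappa$. Lemma 3 with $a=\lambda/(\lambda+r)$ gives
$$\mathcal R_{\log}(a(h-t))\le V+2\sqrt\epsilon+4\kappa+4e^{-\lambda}\le V+8\sqrt\epsilon .\qquad∎$$

### C.4 Proof of Corollary 5

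By (2), for every $\epsilon>M$ some $h\in\mathcal H$ has $\mathcal R_{\mathsf L}(h)\le\epsilon$. Its affine images lie in $\mathcal H$, so Theorem 4 gives $\mathcal M_{\log}(\mathcal H)\le\Psi(\epsilon)$. Let $\epsilon\downarrow M$. Theorem 1 and (2) then give the lower bound on $\mathcal M_{\log}(\mathcal H)$ and the first displayed inequality.

For the second, let $\bar{\mathcal D}$ have the class-conditional distributions of $\mathcal D$ and class probabilities $\frac12$. The logistic error under $\bar{\mathcal D}$ is the balanced error under $\mathcal D$. Passing to $\bar{\mathcal D}$ divides the measures $\eta\,d\mu$ and $(1-\eta)\,d\mu$ by $2p_+$ and $2p_-$. It therefore divides $\mathcal E_{\mathsf L}$, $\mathcal R_{\mathsf L}$ and $\mathcal M_{\mathsf L}$ by $4p_+p_-$. Apply the first inequality to $\bar{\mathcal D}$. ∎

## Appendix D. Proofs of the lower bounds

When labels are deterministic, $\mathcal R_{\mathsf L}=\mathcal E_{\mathsf L}$, so $\mathcal M_{\mathsf L}(\mathcal H_{\rm lin})=\mathcal E^*_{\mathsf L}(\mathcal H_{\rm lin})$. We also use $\Phi(t)\le e^{-t}$ and $[t]_+\le\Phi(-t)\le[t]_++\log2$.

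### D.1 Proof of Proposition 6

All asymptotics are as $\lambda\to\infty$ in $\Lambda$, with $\ell$, $p_\pm$ and $\theta$ fixed. Put $m=e^{-\lambda}/\lambda^2$ and $\bar\lambda=\lambda+3\log\lambda$. Then $e^{-\bar\lambda}\le m$, and $\varphi_\pm(\bar\lambda)=O(m)$ by assumption 1. By the definition of $c_+$, we can choose $K\ge\lambda$ such that
$$\varphi_+\big(-(K+\theta)\bar\lambda\big)\le(1+1/\lambda)\,c_+(K+\theta)\bar\lambda .$$
Consider the following distribution.

| Point | Position | Label | Mass |
|---|---|---|---|
| $A$ | $(1,0)$ | $+1$ | $m_A=p_+-m_C$ |
| $B$ | $(0,0)$ | $-1$ | $m_B=(1+\theta)m/c_-$ |
| $C$ | $(-K,-\theta)$ | $+1$ | $m_C=m/(Kc_+)$ |
| $D$ | $(0,-1)$ | $-1$ | $m_D=p_--m_B$ |

A linear predictor is determined by the three free values $\alpha=h(A)$, $z=h(B)$ and $\nu=-h(D)$. Its remaining value is $h(C)=-Ks$, where
$$s=\alpha+\frac{\theta\nu}K-\Big(1+\frac{1-\theta}K\Big)z .$$

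**A good ranker exists.** Take $z=0$, $\alpha=\bar\lambda$ and $\nu=(K+1)\bar\lambda/(1-\theta)$. Then $h(C)=-(K+\theta)\bar\lambda/(1-\theta)$. The pairs $(A,B)$ and $(C,D)$ have margin $\bar\lambda$, and $(A,D)$ has margin at least $2\bar\lambda$. These three pairs contribute $O(m^2)$ to $\mathcal E_{\mathsf L}$. The pair $(C,B)$ contributes
$$2m_Bm_C\,\Phi(h(C))=(1+o(1))\,\frac{1+\theta}{1-\theta}\cdot\frac{2m^2\lambda}{c_+c_-}.$$
Since $\frac{1+\theta}{1-\theta}<(1-\theta)^{-2}$, we get $\mathcal E^*_{\mathsf L}(\mathcal H_{\rm lin})=\mathcal M_{\mathsf L}(\mathcal H_{\rm lin})\le\epsilon_\lambda$ for large $\lambda$.

**Every near-minimizer of $\ell$ ranks badly.** The predictor with $z=0$ and $\alpha=\nu=\bar\lambda$ has $h(C)=-(K+\theta)\bar\lambda$. By the choice of $K$, its $\ell$-error is at most $(1+o(1))m\lambda$. So any $h\in\mathcal H_{\rm lin}$ with $\mathrm{Est}_\ell(h)\le m$ satisfies
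$$m_A\varphi_+(\alpha)+m_B\varphi_-(-z)+m_C\varphi_+(-Ks)+m_D\varphi_-(\nu)\le(1+o(1))\,m\lambda=o(e^{-\lambda}).$$
The first term, monotonicity and assumption 3 force $\alpha>\lambda$. The last term and assumption 2 force $\nu\ge-O(1)$.

For each $\gamma\in(0,1)$, assumption 2 gives a constant $N_\gamma$ such that $\varphi_\pm(-t)\ge(1-\gamma)c_\pm[t]_+-N_\gamma$ for all real $t$. Let $\gamma\to0$ slowly enough that $N_\gamma=o(\lambda)$. The two middle terms then give
$$(1+\theta)[z]_++[s]_+\le(1+o(1))\lambda.\tag{6}$$
In particular $[z]_+/K=O(1)$. The formula for $s$ now yields
$$s\ge\lambda+\theta\nu/K-[z]_+-O(1).$$
Substituting this into (6) gives $\theta([z]_++\nu/K)\le o(\lambda)$. Since $\nu\ge-O(1)$, it follows that
$$[z]_+=o(\lambda),\qquad\nu=o(K\lambda),\qquad s\ge(1-o(1))\lambda .$$
Therefore $h(D)-h(C)=Ks-\nu\ge(1-o(1))K\lambda$. The pair $(C,D)$ alone gives
$$\mathrm{Est}_{\mathsf L}(h)\ge2m_Cm_D\,(h(D)-h(C))-\epsilon_\lambda\ge(1-o(1))\,\frac{2p_-m\lambda}{c_+}.$$
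This holds for all sufficiently accurate minimizers of $\mathcal E_\ell$, so it is a lower bound on $\Pi_\ell(\epsilon_\lambda)$. To conclude, divide by
$$\sqrt{\epsilon_\lambda\log(1/\epsilon_\lambda)}=(1+o(1))\,\frac{2m\lambda}{(1-\theta)\sqrt{c_+c_-}} .\qquad∎$$

### D.2 Proof of Theorem 7

Corollary 5 gives $\Pi_{\log}(\epsilon)\le2p_{\max}\Psi(\epsilon)$ and $\Pi_{\mathrm{bal}}(\epsilon)\le4p_+p_-\Psi(\epsilon/(4p_+p_-))$. These are the required upper bounds.

Both losses satisfy the assumptions of Proposition 6 with $\Lambda=[1,\infty)$, and $\epsilon_\lambda$ then takes every sufficiently small positive value. For the logistic loss, $c_\pm=1$, and we may exchange the labels so that $p_-=p_{\max}$. For the balanced loss, $c_\pm=1/(2p_\pm)$, so $p_-\sqrt{c_-/c_+}=\sqrt{p_+p_-}$. Let $\lambda\to\infty$ and then $\theta\to0$. ∎

### D.3 Proof of Lemma 8

The function $\Pi_\ell$ is non-negative and non-decreasing, so $\Pi_\ell(0)=0$.

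**Step 1: the loss estimates the log-odds.** At $\eta=\sigma(\tau)$, the conditional error is proportional to
$$J_\tau(t)=e^\tau\varphi_+(t)+\varphi_-(-t).$$
Fix $\tau,\tilde\tau\in\mathbb R$ and take three affinely independent points. Give the first two a small mass and conditional probabilities $\sigma(\tau)$ and $\sigma(\tilde\tau)$. Choose the third conditional probability in $(0,1)$ so that the class probabilities are $p_\pm$. Linear predictors realize all scores on these points, so $\mathcal M_{\mathsf L}(\mathcal H_{\rm lin})=0$.

Let $(t_n)$ and $(\tilde t_n)$ be any minimizing sequences for $J_\tau$ and $J_{\tilde\tau}$. Together with a minimizing sequence at the third point, they define predictors with $\mathrm{Est}_\ell\to0$. Since $\Pi_\ell(0)=0$, the ranking regrets of these predictors tend to zero. The conditional regret of the first two points is a strictly convex function of the score difference, with minimizer $\tau-\tilde\tau$. Hence $t_n-\tilde t_n\to\tau-\tilde\tau$.

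Applying this with $\tilde\tau=\tau$ to arbitrary subsequences shows that every minimizing sequence is Cauchy. Its limit is $\tau+b$, for a constant $b$ independent of $\tau$. By lower semicontinuity, this limit minimizes $J_\tau$. Translate the scores so that $b=0$. This leaves $\Pi_\ell$ unchanged, because $\mathcal H_{\rm lin}$ and $\mathsf L$ are invariant under shifts.

For $s<t$, the inequalities $J_s(s)\le J_s(t)$ and $J_t(t)\le J_t(s)$ read
$$e^s\big(\varphi_+(s)-\varphi_+(t)\big)\le\varphi_-(-t)-\varphi_-(-s)\le e^t\big(\varphi_+(s)-\varphi_+(t)\big).\tag{7}$$
Replacing $(s,t)$ by $(-t,-s)$ gives the same statement with the labels exchanged. By (7), both $\varphi_\pm$ are non-increasing. Subtract constants so that $\varphi_\pm(+\infty)=0$.

**Step 2: the loss grows linearly.** Fix $\epsilon>0$. Choose $w>0$ and then $\xi\in(0,p_+/2)$ so that $2e^{-2w}+2\xi(w+1)\le\epsilon$. For $T\ge2$, place three points on the first coordinate axis:

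- a positive point at $1$, of mass $p_+-\xi/T$;
- a negative point at $-1$, of mass $p_-$;
- a positive point at $-T$, of mass $\xi/T$.

The predictor $wx_1$ shows that $\mathcal E^*_{\mathsf L}(\mathcal H_{\rm lin})=\mathcal M_{\mathsf L}(\mathcal H_{\rm lin})\le\epsilon$ for every $T$.

Suppose first that $\liminf_{t\to\infty}\varphi_+(-t)/t=0$. For each $W>0$, choose $T\ge2$ with $(\xi/T)\varphi_+(-WT)\le1/W$. As $W\to\infty$, the predictor $h=Wx_1$ has
$$\mathcal E_\ell(h)\le\varphi_+(W)+\varphi_-(W)+1/W\to0,\qquad\mathcal E_{\mathsf L}(h)\ge p_-\xi W\to\infty .$$
So $\Pi_\ell(\epsilon)=\infty$ for every $\epsilon>0$, a contradiction. Hence $c_+>0$, and symmetrically $c_->0$.

Suppose next that $\limsup_{t\to\infty}\varphi_+(-t)/t=\infty$. Any $h$ with $\mathrm{Est}_\ell(h)\le1$ has $\mathcal E_\ell(h)\le N_0:=\varphi_+(0)+\varphi_-(0)+1$. Since $c_->0$, its score at $-1$ is at most a constant $N_1$ independent of $T$. If its slope along the axis is at least $1$, then
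$$\mathcal E_\ell(h)\ge(\xi/T)\,\varphi_+(N_1+1-T),$$
and the right side exceeds $N_0$ for a suitable $T$. For this $T$, every such $h$ has slope below $1$, and hence $\mathcal E_{\mathsf L}(h)\ge p_+p_-\Phi(2)$. So $\Pi_\ell(\epsilon)\ge p_+p_-\Phi(2)-\epsilon$ for every $\epsilon>0$, again a contradiction.

By symmetry, $\varphi_\pm(-t)=O(t)$. In particular, assumption 2 holds.

**Step 3: the loss has exponential tails.** The left inequality in (7) and Step 2 give
$$\varphi_+(t)=\sum_{j\ge0}\big(\varphi_+(t+j)-\varphi_+(t+j+1)\big)\le\sum_{j\ge0}e^{-t-j}\varphi_-(-t-j-1)=O(te^{-t}).$$
Since $c_->0$, infinitely many positive integers $\lambda$ satisfy $\varphi_-(-\lambda-1)-\varphi_-(-\lambda)\ge c_-/2$. For these, the right inequality in (7) gives $\varphi_+(\lambda)\ge c_-e^{-\lambda-1}/2$. Both arguments also apply with the labels exchanged. This proves assumptions 1 and 3. ∎

### D.4 Proof of Theorem 9

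If $\Pi_\ell(\epsilon)$ does not tend to zero, the limit superior is infinite. Otherwise, Lemma 8 lets us apply Proposition 6 both as stated and with the labels exchanged. Letting $\theta\to0$, the limit superior is at least
$$\max\Big\{p_-\sqrt{c_-/c_+},\ p_+\sqrt{c_+/c_-}\Big\}\ge\sqrt{p_+p_-}\,.$$
Equality for the balanced logistic loss follows from Theorem 7. ∎
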